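\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\bs}{\boldsymbol}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bo}{\boldsymbol o}
\newcommand{\by}{\boldsymbol y}

\begin{document}
\title{When the extremes determine the ordering of all order statistics: heterogeneous and multiple-outlier models with frailty or Gaussian dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Consider two samples of size $n$ with a common copula, which is Archimedean with a completely monotone generator, the survival version of such a copula, or equicorrelated Gaussian with correlation in $[0,1)$. The marginal distribution functions are arbitrary, with values in $(0,1)$ at positive times. We prove that the usual stochastic order between the minima and between the maxima implies the same order at every rank, provided the differences of the ranked marginal distribution functions never contain the sign pattern $(+,-,+)$. Every configuration containing this pattern admits a counterexample. We deduce the best possible bounds, at each fixed time, for the reliability of a $k$-out-of-$n$ system given those of the series and parallel systems. Two single-outlier models attain the bounds for all $k$ at once. The same holds for mean lifetimes in independent Weibull and lognormal scale models. For independent components, sharp bounds are also obtained when further order statistics are given.

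\section{Introduction}
Let $X_{1:n}\le\cdots\le X_{n:n}$ be the order statistics of $n$ component lifetimes, so that $X_{k:n}$ is the lifetime of an $(n-k+1)$-out-of-$n$ system. When the components are heterogeneous and dependent, stochastic comparisons are mostly confined to the series system $X_{1:n}$ and the parallel system $X_{n:n}$. They are often confined further to multiple-outlier models, in which the components are of only two types. Both restrictions are usually made for tractability. In this paper, we ask how much the extremes say about the other order statistics, and how much outlier models say about arbitrary samples.

We first review related work. Kochar and Xu (2011) compared order statistics from multiple-outlier exponential models in the star order. Balakrishnan and Torrado (2016) compared maxima when the numbers of outliers differ. Li and Fang (2015) treated samples with Archimedean copulas, and Das and Kayal (2020), whose paper is our starting point, gave sufficient conditions for ordering the minima and the maxima of multiple-outlier scale models with such copulas. Less is known about general ranks under dependence. Torrado (2026) compared coherent systems whose distortion functions are Schur-convex or Schur-concave. Arab et al.\ (2026) compared general order statistics under an Archimedean copula when the parameters are ordered coordinatewise.

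The results closest to ours concern independent samples. Pledger and Proschan (1971) and Proschan and Sethuraman (1976) ordered all order statistics under majorization conditions, which compare partial products of the ranked distribution or survival functions. Ma (1997) showed that, if one of the two samples is homogeneous, then the ordering of the extremes suffices. Klenke and Mattner (2010) proved that the extreme tails characterize stochastic order for several classical discrete laws. The best homogeneous bounds for exponential order statistics are due to Bon and P\u{a}lt\u{a}nea (2006) and Yu (2016).

We study the implication
\begin{equation}\label{main}
X_{1:n}\le_{st}Y_{1:n}\ \text{ and }\ X_{n:n}\le_{st}Y_{n:n}
\quad\Rightarrow\quad X_{k:n}\le_{st}Y_{k:n},\quad k=1,\ldots,n,
\end{equation}
for two samples with a common copula. The copula may be any Archimedean copula or Archimedean survival copula with a completely monotone generator, or an equicorrelated Gaussian copula with correlation in $[0,1)$. Let $\bu(x),\bv(x)\in(0,1)^n$ list the marginal distribution functions of the two samples at $x>0$ in decreasing order. We prove that \eqref{main} holds if $\bu(x)-\bv(x)$ never contains the signs $(+,-,+)$, and that it can fail for every sign vector containing them. No parametric form, ageing property or majorization is assumed. For independent samples and one sign change, the positive statement follows from Proschan and Sethuraman (1976). Their conditions do not apply to the pattern $(-,+,-)$, even under independence.

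That pattern is the one which leads to sharp bounds. Write $F_{X_{k:n}}(x)=H_k(\bu(x))$. We show that there are unique numbers $b\ge a$ and $a'\ge b'$ such that
\begin{equation}\label{env}
H_k(b,a,\ldots,a)\le F_{X_{k:n}}(x)\le H_k(a',\ldots,a',b'),\quad k=1,\ldots,n,
\end{equation}
with equality throughout for $k=1$ and $k=n$. Thus, among all samples with given series and parallel reliabilities at time $x$, one weak outlier makes every $k$-out-of-$n$ system as reliable as possible, and one strong outlier makes every such system as unreliable as possible. The proofs use positivity of certain minors of the Jacobian of $(H_1,\ldots,H_n)$, together with a theorem of Gale and Nikaid\^o (1965).

Section 2 contains definitions and lemmas. Subsection 3.1 deals with \eqref{main}, including samples of different sizes. Subsection 3.2 establishes \eqref{env} and a version for mean lifetimes. Subsection 3.3 examines when other ranks can replace or supplement the extremes. Section 4 concludes.

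Throughout, $n\ge3$, and the words increasing and decreasing are used in the weak sense.

\section{Basic notions}
We write $X\le_{st}Y$ if $F_X(x)\ge F_Y(x)$ for all $x$. Let $\mathcal D=\{\bu\in[0,1]^n:u_1\ge\cdots\ge u_n\}$.

\begin{definition}
A vector $\bs d$ \emph{contains} $(+,-,+)$ if $d_i>0>d_j$ and $d_l>0$ for some $i<j<l$. Other patterns are defined likewise. For distinct $\bu,\bv\in\mathcal D$, discard the indices with $u_i=v_i$ and split the rest into maximal runs $I_1,\ldots,I_m$ on which $u_i-v_i$ has constant sign. These are the \emph{blocks} of $\bu-\bv$. Their signs $\sigma_1,\ldots,\sigma_m$ alternate.
\end{definition}

If $i<j$ and $u_i-v_i$, $u_j-v_j$ have opposite signs, then $u_i>v_i\ge v_j>u_j$ or $v_i>u_i\ge u_j>v_j$. Hence
\begin{equation}\label{sep}
\min(u_i,v_i)\ge\max(u_j,v_j)\quad\text{for } i\in I_a,\ j\in I_b,\ a<b.
\end{equation}

\begin{definition}\label{adm}
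Let $\Lambda(s)$ be $\exp(-e^{-s})$, $1-\exp(-e^{s})$ or the standard normal distribution function. Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent with distribution function $\Lambda$, and let $W$ be any real random variable independent of them. The copula of $(W+\varepsilon_1,\ldots,W+\varepsilon_n)$ is called \emph{admissible}.
\end{definition}

A completely monotone generator has the form $\psi(s)=Ee^{-sV}$ for a frailty $V>0$. The first choice of $\Lambda$ with $W=\log V$ gives the Archimedean copula $\psi(\sum_i\phi(u_i))$, where $\phi=\psi^{-1}$ (Marshall and Olkin, 1988). The second choice with $W=-\log V$ gives the corresponding survival copula. These generators are exactly those which define a copula in every dimension (Kimberling, 1974). They include independence and the positively dependent Clayton, Gumbel, Frank and Joe families. The third choice with normal $W$ gives the equicorrelated Gaussian copulas with correlation in $[0,1)$.

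Fix an admissible copula. The distribution function $\Gamma$ of $W+\varepsilon_1$ has a positive continuous density. For $\bu\in[0,1]^n$, put $t_i=\Gamma^{-1}(u_i)\in[-\infty,\infty]$ and
$$H_k(\bu)=P(W+\varepsilon_i\le t_i\text{ for at least $k$ indices } i).$$
A sample with this copula and marginals $F_i$ satisfies $F_{X_{k:n}}(x)=H_k(F_1(x),\ldots,F_n(x))$. The function $H_k$ is symmetric, continuous and increasing.

Let $r=\Lambda'/(1-\Lambda)$ and $\tilde r=\Lambda'/\Lambda$. For $\bu\in(0,1)^n$, define the following functions of $w$:
$$P_i=\Lambda(t_i-w),\quad o_i=\frac{P_i}{1-P_i},\quad y_i=\frac1{o_i},\quad r_i=r(t_i-w),\quad \tilde r_i=\tilde r(t_i-w)=\frac{r_i}{o_i},$$
and $Q=\prod_i(1-P_i)$, $\tilde Q=\prod_iP_i$. Note that $o_i$ is decreasing and $y_i$ is increasing in $w$. Inside expectations, these functions are evaluated at $W$. Let $e_j$ denote the $j$th elementary symmetric function, and let a superscript such as $(i,l)$ indicate deleted coordinates. Conditioning on $W$ gives the positive continuous derivatives
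\begin{equation}\label{K}
K(k,i):=\frac{\partial H_k}{\partial t_i}=E\big[Qr_i\,e_{k-1}(\bo^{(i)})\big]=E\big[\tilde Q\tilde r_i\,e_{n-k}(\by^{(i)})\big].
\end{equation}
The integrands are bounded by $\sup\Lambda'$.

A function $\Delta$ is of \emph{type} $(+,-)$ if there are no $w<w'$ with $\Delta(w)<0<\Delta(w')$. It is of type $(-,+)$ if $-\Delta$ is of type $(+,-)$. For a positive weight $\omega$, and provided the expectations exist,
\begin{equation}\label{cov}
E[\omega\Delta]=0\ \Rightarrow\ E[\omega\Delta g]\ge0
\end{equation}
if $\Delta$ is of type $(+,-)$ and $g$ is decreasing, or if $\Delta$ is of type $(-,+)$ and $g$ is increasing. To see this, subtract from $g$ its value at the sign change.

The next two lemmas are Theorem 3 of Gale and Nikaid\^o (1965) and a standard criterion from Karlin (1968, Chapters 2 and 5).

\begin{lemma}\label{GN}
Let $\Theta$ be a differentiable map from a closed rectangle in $\mathbb R^m$ to $\mathbb R^m$, whose Jacobian has positive principal minors everywhere. If $\bs\theta\ge\bs\theta'$ and $\Theta(\bs\theta)\le\Theta(\bs\theta')$ coordinatewise, then $\bs\theta=\bs\theta'$.
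\end{lemma}

\begin{lemma}\label{TP}
Let $L(w,t)$ be smooth on $\mathbb R^2$, with $\det[\partial_w^a\partial_t^bL]_{a,b=0}^{m-1}>0$ everywhere for $m=1,2,3$. Then $L$ is strictly totally positive of order three. In particular, for $s_1<s_2<s_3$ and $c,c'>0$, the function $L(w,s_2)-cL(w,s_1)-c'L(w,s_3)$ cannot have the signs $+,-,+$ at three increasing values of $w$.
\end{lemma}

The particular form of $\Lambda$ enters the comparison theorem only through the following lemma.

\begin{lemma}\label{noise}
Let $\Lambda$ be as in Definition \ref{adm}.
\begin{itemize}
\item[(i)] If $t_i>t_j$, then $r_i/r_j$ and $\tilde r_i/\tilde r_j$ are increasing in $w$.
\item[(ii)] Let $t_i>t_j>t_l$ and $c,c'>0$. Put $\Delta=r_j-cr_i-c'r_l$ and $\tilde\Delta=\tilde r_j-c\tilde r_i-c'\tilde r_l$. If each of them has a zero, then $\Delta$ is of type $(+,-)$ and $\tilde\Delta$ is of type $(-,+)$.
\end{itemize}
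\end{lemma}

\begin{proof}
Case I: $\Lambda(s)=\exp(-e^{-s})$. Put $V=e^w$ and $\tau_i=e^{-t_i}$. Then $\tilde r_i=V\tau_i$, $o_i=1/(e^{V\tau_i}-1)$ and $r_i=V\tau_io_i$. Part (i) follows by logarithmic differentiation, since $z/(1-e^{-z})$ is increasing. If $\tilde\Delta$ has a zero, then $\tau_j=c\tau_i+c'\tau_l$. Hence $\tilde\Delta\equiv0$ and
$$\Delta/V=c'\tau_l(o_j-o_l)-c\tau_i(o_i-o_j).$$
Further,
$$\frac{o_i-o_j}{o_j-o_l}=\int_{\tau_i}^{\tau_j}\frac{\sinh^2(V\tau_j/2)}{\sinh^2(V\tau/2)}\,d\tau\Big/\int_{\tau_j}^{\tau_l}\frac{\sinh^2(V\tau_j/2)}{\sinh^2(V\tau/2)}\,d\tau.$$
Since $z\coth z$ is increasing for $z>0$, the first integral increases and the second decreases in $V$. So $\Delta$ is of type $(+,-)$.

Case II: $\Lambda(s)=1-\exp(-e^s)$. The substitution $(t,w)\mapsto(-t,-w)$ interchanges $r$ and $\tilde r$ and reduces both assertions to Case I.

Case III: $\Lambda$ is normal. Here $\tilde r(x)=r(-x)$. Put $m=r-x>0$, $\nu=1-r'$ and $\xi=m^2-\nu$. From $r'=rm$, we get
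$$rm=1-\nu,\qquad m'=-\nu,\qquad r''=-\nu'=r\xi,\qquad \xi'=r\xi-2m\nu.$$
Sampford (1953) proved that $0<r'<1$ and $r''>0$, so $0<\nu<1$ and $\xi>0$. Part (i) follows from $(\log r)''=-\nu<0$.

For $L(w,t)=r(t-w)$, the three determinants in Lemma \ref{TP} are $r$, $r^2\nu$ and
$$r^3(2\nu^3-\nu\nu''+\nu'^2)=r^3(1-\nu)\Psi,\qquad\text{where }\ \Psi=\xi-\frac{2\nu^2(1-2\nu)}{1-\nu}.$$
Differentiation gives
$$m\Psi'=-2\nu^2+\xi\,\frac{1-11\nu^2+8\nu^3}{1-\nu}\le-2\nu^2+\frac{\xi}{1-\nu}.$$
Where $\Psi\le0$, the last term is at most $2\nu^2(1-2\nu)/(1-\nu)^2<2\nu^2$, and so $\Psi'<0$. Thus $\Psi(x_0)\le0$ would make $\Psi$ strictly decreasing on $[x_0,\infty)$. But $0<\nu<m^2\to0$, and hence $\Psi\to0$, as $x\to\infty$. Therefore $\Psi>0$, and Lemma \ref{TP} applies.

Suppose that $c+c'\ge1$, and let $\bar t=(ct_i+c't_l)/(c+c')$. By strict convexity of $r$,
$$\Delta<r(t_j-w)-r(\bar t-w),\qquad \tilde\Delta<r(w-t_j)-r(w-\bar t).$$
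As $r$ is increasing, one of $\Delta,\tilde\Delta$ is then negative everywhere, contrary to the hypothesis. So $c+c'<1$. Since $r(x)\sim x$ as $x\to\infty$, the function $\Delta$ is positive near $w=-\infty$, and Lemma \ref{TP} shows that it is of type $(+,-)$. The same argument applies to $\tilde\Delta(-w)$.
\end{proof}

\section{Main Results}
Unless stated otherwise, an admissible copula is fixed. For two vectors $\bu$ and $\bv$, we write $D_k=H_k(\bu)-H_k(\bv)$.

\subsection{Orderings determined by the extreme order statistics}
Under dependence, the matrix $K$ need not be totally positive, even of order two (see Counterexample \ref{three}). Nevertheless, the minors formed from the two extreme ranks and any one other rank are positive.

\begin{lemma}\label{minors}
Let $\bu\in(0,1)^n$. If $u_i>u_j>u_l$, there are $c,c'>0$ such that
\begin{equation}\label{comb}
K(k,j)-cK(k,i)-c'K(k,l)\ \begin{cases}=0,&k=1,n,\\>0,&1<k<n.\end{cases}
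\end{equation}
Moreover, a minor of $K$ is positive whenever its rows are taken in increasing order from a set $\{1,k,n\}$ and its columns correspond to strictly decreasing coordinates of $\bu$.
\end{lemma}

\begin{proof}
We start with minors of order two. Let $u_i>u_j$, $k>1$ and $c=K(1,j)/K(1,i)$. Then $E[Q(r_j-cr_i)]=0$, and $r_j-cr_i$ is of type $(+,-)$ by Lemma \ref{noise}(i). Since $e_{k-1}(\bo^{(j)})>e_{k-1}(\bo^{(i)})$, equations \eqref{K} and \eqref{cov} give
$$K(k,j)-cK(k,i)>E\big[Q(r_j-cr_i)e_{k-1}(\bo^{(i)})\big]\ge0.$$
So the minor with rows $1,k$ is positive. Similarly, for $k<n$ and $c=K(n,i)/K(n,j)$,
$$K(k,i)-cK(k,j)>E\big[\tilde Q(\tilde r_i-c\tilde r_j)e_{n-k}(\by^{(j)})\big]\ge0,$$
and the minor with rows $k,n$ is positive.

Now let $u_i>u_j>u_l$, and define $c,c'$ by the two equalities in \eqref{comb}. They are positive by Cramer's rule and the preceding paragraph. In the notation of Lemma \ref{noise}(ii), these equalities read $E[Q\Delta]=E[\tilde Q\tilde\Delta]=0$. Hence both continuous functions have a zero, and they are of types $(+,-)$ and $(-,+)$, respectively.

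Let $1<k<n$. For each $s\in\{i,j,l\}$, expansion in $o_i,o_j,o_l$ shows that
$$e_{k-1}(\bo^{(s)})=e_{k-1}(\bo^{(i,l)})+\frac{o_io_l}{o_s}\,e_{k-2}(\bo^{(i,l)})+\frac{(o_i-o_s)(o_s-o_l)}{o_s}\,e_{k-2}(\bo^{(i,j,l)}).$$
The last term vanishes for $s=i,l$ and is positive for $s=j$. Multiply by $Qr_s$, which makes all terms bounded, and use $Qo_io_l\,e_{k-2}(\bo^{(i,l)})=\tilde Q\,e_{n-k}(\by^{(i,l)})$. We obtain
$$K(k,j)-cK(k,i)-c'K(k,l)>E\big[Q\Delta\,e_{k-1}(\bo^{(i,l)})\big]+E\big[\tilde Q\tilde\Delta\,e_{n-k}(\by^{(i,l)})\big].$$
Both expectations are nonnegative by \eqref{cov}, which proves \eqref{comb}. Finally, the minor with rows $1,k,n$ and columns $i,j,l$ equals the left side of \eqref{comb} times the minor with rows $1,n$ and columns $i,l$.
\end{proof}

The next lemma passes from derivatives to finite differences. To cover different sample sizes, we allow coordinates equal to $0$ or $1$, subject to
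\begin{equation}\label{bd}
\min(u_1,v_1)<1,\qquad\max(u_n,v_n)>0.
\end{equation}
If $\bu-\bv$ has $m$ blocks and $\bs\theta\in[0,1]^m$, define $\bs z(\bs\theta)$ by $z_i=v_i+\theta_a(u_i-v_i)$ for $i\in I_a$, and by $z_i=v_i$ outside the blocks. For $\bs\theta\in(0,1)^m$, conditions \eqref{bd} and \eqref{sep} show that $\bs z(\bs\theta)\in(0,1)^n$, and that $z_i>z_j$ whenever $i$ is in an earlier block than $j$.

\begin{lemma}\label{global}
Let $\bu,\bv\in\mathcal D$ be distinct and satisfy \eqref{bd}, and let $k_1<\cdots<k_m$. Suppose that, at each $\bs z(\bs\theta)$ with $\bs\theta\in(0,1)^m$ and for each choice of $i_b\in I_b$, the matrix $[K(k_a,i_b)]_{a,b=1}^m$ has positive principal minors. Then $\sigma_aD_{k_a}\ge0$ for some $a$.
\end{lemma}

\begin{proof}
Put $\Theta_a(\bs\theta)=\sigma_aH_{k_a}(\bs z(\bs\theta))$. Then
$$\frac{\partial\Theta_a}{\partial\theta_b}=\sigma_a\sigma_b\sum_{i\in I_b}\frac{|u_i-v_i|}{\Gamma'(t_i)}K(k_a,i).$$
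The signs cancel in each principal minor, which is therefore positive by linearity in the columns. By Lemma \ref{GN} on $[\eta,1-\eta]^m$, we have $\Theta_a(1-\eta,\ldots,1-\eta)>\Theta_a(\eta,\ldots,\eta)$ for some $a$. Let $\eta\to0$ along a sequence on which $a$ is constant.
\end{proof}

\begin{assumption}\label{ass}
The positive random vectors $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$ have the same admissible copula. Their marginal distribution functions $F_i$ and $G_i$ take values in $(0,1)$ for $x>0$. The decreasing rearrangements of $(F_i(x))_i$ and $(G_i(x))_i$ are $\bu(x)$ and $\bv(x)$.
\end{assumption}

\begin{theorem}\label{T1}
\begin{itemize}
\item[(i)] Let $\bu,\bv\in\mathcal D$ satisfy \eqref{bd}, and suppose that $\bu-\bv$ does not contain $(+,-,+)$. Then
$$D_1\ge0\ \text{ and }\ D_n\ge0\quad\Rightarrow\quad D_k\ge0,\quad k=1,\ldots,n.$$
In particular, under Assumption \ref{ass}, implication \eqref{main} holds if $\bu(x)-\bv(x)$ contains $(+,-,+)$ for no $x>0$.
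\item[(ii)] Let $\bs s\in\{-1,0,1\}^n$ contain $(+,-,+)$. There are samples as in Assumption \ref{ass} such that every nonzero $\bu(x)-\bv(x)$ has sign vector $\bs s$, and $X_{k:n}\le_{st}Y_{k:n}$ holds for $k=1,n$ but for no other $k$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\bu\ge\bv$, there is nothing to prove. Otherwise, let $\bu'=(1-\eta)\bu+\eta\max(\bu,\bv)\in\mathcal D$, where $0<\eta<1$. The blocks and \eqref{bd} are unchanged. Recall that $H_n=E\prod_iP_i$ and $H_1=1-E\prod_i(1-P_i)$. As $\bu'$ has no zero coordinate, $H_n(\bu')>H_n(\bu)$. Also, $H_1(\bu')>H_1(\bu)$ if $u_1<1$, while $H_1(\bu')=1>H_1(\bv)$ if $u_1=1$. Since we can let $\eta\to0$ at the end, we may assume that $D_1>0$ and $D_n>0$.

There is then a positive block, and by hypothesis there is only one. Fix $1<k<n$. Assign rank $k$ to this block, rank $1$ to the negative block before it, if any, and rank $n$ to the negative block after it, if any. By Lemma \ref{minors}, Lemma \ref{global} applies. Its conclusion fails for the negative blocks, so $D_k\ge0$.

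(ii) Take $G_i(x)=1-e^{-(n+1-i)x}$ and $\bv=\bv(1)$, and let $\bs s$ have the signs $+,-,+$ at $i<j<l$. By \eqref{comb}, there is a vector $\bs d$ supported on these indices, with these signs, such that $\nabla H_k(\bv)\cdot\bs d$ is zero for $k=1,n$ and negative otherwise. Increase $d_i$ slightly, and then add a still smaller positive multiple of $\bs s$. Now $\bs d$ has sign vector $\bs s$, and in a neighbourhood of $\bv$ the derivative $\nabla H_k\cdot\bs d$ is positive for $k=1,n$ and negative otherwise. Let $\chi\ge0$ be smooth and supported close enough to $1$, with $\chi(1)>0$. For small $\eta>0$, the functions $F_p=G_p+\eta d_p\chi$ are distribution functions, are ordered like the $G_p$, and have the required properties.
\end{proof}

In several common situations, the excluded pattern cannot occur.

\begin{corollary}\label{C1}
Under Assumption \ref{ass}, implication \eqref{main} holds in each of the following cases:
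\begin{itemize}
\item[(i)] $G_1\ge G_2=\cdots=G_n$, and the $F_i$ are arbitrary;
\item[(ii)] $F_1=\cdots=F_{n-1}\ge F_n$, and the $G_i$ are arbitrary;
\item[(iii)] $F_1=\cdots=F_{n_1}\ge F_{n_1+1}=\cdots=F_n$ and $G_1=\cdots=G_{n_1}\ge G_{n_1+1}=\cdots=G_n$;
\item[(iv)] $F_i(x)=F(\lambda_ix)$ and $G_i(x)=F(\mu_ix)$, where $\bs\lambda$ and $\bs\mu$ are arranged decreasingly and $\bs\lambda-\bs\mu$ does not contain $(+,-,+)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $u_i-v_i$ is decreasing for $i\ge2$. In (ii), it is increasing for $i\le n-1$. In (iii), it changes sign at most once. In (iv), it is zero or has the sign of $\lambda_i-\mu_i$.
\end{proof}

Case (iii) includes the two-baseline scale model of Das and Kayal (2020), with a common completely monotone generator and similarly ordered baselines and scales. For samples of different sizes, one extreme can suffice.

\begin{corollary}
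Let Assumption \ref{ass} hold, except that the second sample has size $n^*<n$. Both copulas are built from the same $W$ and $\Lambda$.
\begin{itemize}
\item[(i)] If $(u_i(x)-v_i(x))_{i\le n^*}$ never contains $(+,-)$, then $X_{1:n}\le_{st}Y_{1:n^*}$ implies $X_{k:n}\le_{st}Y_{k:n^*}$ for all $k\le n^*$.
\item[(ii)] If $(v_i(x)-u_{n-n^*+i}(x))_{i\le n^*}$ never contains $(-,+)$, then $Y_{n^*:n^*}\le_{st}X_{n:n}$ implies $Y_{n^*-j:n^*}\le_{st}X_{n-j:n}$ for $0\le j<n^*$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), append $n-n^*$ zeros to $\bv(x)$, so that $H_n(\bv(x))=0$, and apply Theorem \ref{T1}(i). For (ii), put $n-n^*$ ones in front of $\bv(x)$, so that $H_1(\bv(x))=1$, and interchange the two vectors.
\end{proof}

The next two counterexamples show that neither the equality of group sizes in Corollary \ref{C1}(iii) nor complete monotonicity can simply be dropped.

\begin{counterexample}
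Under independence, take $\bu=(\frac45,\frac13,\frac13)$ and $\bv=(\frac23,\frac23,\frac15)$. Both have $H_1=41/45$ and $H_3=4/45$, but $H_2(\bu)=7/15<8/15=H_2(\bv)$.
\end{counterexample}

\begin{counterexample}
The generator $\psi(s)=\frac12[(1-s)_+^2+(1-s/2)_+^2]$ is $3$-monotone, and so defines a trivariate Archimedean copula. Take $(\phi(u_i))_i=(0.4,0.4,0.4)$ and $(\phi(v_i))_i=(0.2,0.5,0.5)$. The signs of $\bu-\bv$ are $(-,+,+)$. By inclusion--exclusion, both vectors have $H_1=0.98$ and $H_3=0.08$, but $H_2(\bu)=0.44<0.4775=H_2(\bv)$.
\end{counterexample}

\subsection{Sharp bounds from single-outlier models}
We now find the least and greatest values of $H_k$ that are compatible with given values of $H_1$ and $H_n$.

\begin{theorem}\label{T2}
For every admissible copula and every $\bu\in(0,1)^n$, there are unique vectors
$$\underline{\bv}=(b,a,\ldots,a),\ \ b\ge a,\qquad\overline{\bv}=(a',\ldots,a',b'),\ \ a'\ge b',$$
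in $(0,1)^n$ with the same values of $H_1$ and $H_n$ as $\bu$. They satisfy
$$H_k(\underline{\bv})\le H_k(\bu)\le H_k(\overline{\bv}),\qquad k=1,\ldots,n.$$
Consequently, these are the best possible bounds in terms of $H_1(\bu)$ and $H_n(\bu)$.
\end{theorem}

\begin{proof}
We may assume that $\bu\in\mathcal D$. For $c\in(0,1)$ and $\bs1=(1,\ldots,1)$, we have
\begin{equation}\label{hom}
H_1(\bu)<H_1(c\bs1)\ \Rightarrow\ H_n(\bu)\le H_n(c\bs1).
\end{equation}
Indeed, either $\bu\le c\bs1$, or $\bu-c\bs1$ has two blocks with signs $+,-$ and Lemma \ref{global} applies with ranks $1,n$.

Put $p=H_1(\bu)$, and let $c\in(0,p)$ solve $H_1(c\bs1)=p$. Applying \eqref{hom} to $c+\eta$ and letting $\eta\downarrow0$, we get $0<H_n(\bu)\le H_n(c\bs1)$. For $b\in(0,p)$, there is a unique $a(b)\in(0,1)$ with $H_1(b,a(b),\ldots,a(b))=p$. It is differentiable and strictly decreasing, with $a(c)=c$. Also, $a(b)\to0$ as $b\to p$, because $H_1(p,a,\ldots,a)>p$ for $a>0$. Hence
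$$h(b):=H_n(b,a(b),\ldots,a(b))\le\min(b,a(b))$$
tends to zero at both ends of $(0,p)$. By implicit differentiation, $h'(b)$ has the sign of $K(n,1)K(1,2)-K(n,2)K(1,1)$. By Lemma \ref{minors}, this is positive for $b<c$ and negative for $b>c$. So $h(b)=H_n(\bu)$ has exactly one solution in $[c,p)$ and exactly one in $(0,c]$. They give $\underline{\bv}$ and, after rearrangement, $\overline{\bv}$.

As in Corollary \ref{C1}(i) and (ii), neither $\bu-\underline{\bv}$ nor $\overline{\bv}-\bu$ contains $(+,-,+)$. The inequalities follow from Theorem \ref{T1}(i).
\end{proof}

\begin{example}
Take the Clayton generator $\psi(s)=1/(1+s)$ and $\bu=(\frac12,\frac13,\frac14)$. Then $H_1=64/105$, $H_3=1/7$ and $H_2\approx0.331$. Here $\underline{\bv}\approx(0.511,0.284,0.284)$ and $\overline{\bv}\approx(0.433,0.433,0.228)$. Over all triples with these values of $H_1$ and $H_3$, the least and greatest values of $H_2$ are approximately $0.326$ and $0.342$.
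\end{example}

The vectors in Theorem \ref{T2} depend on the time at which the marginals are evaluated. Since $W$ is arbitrary, however, it can also represent an average over time. This gives bounds for mean lifetimes which are attained by single-outlier scale models.

\begin{theorem}\label{T3}
Let $F$ be a Weibull or lognormal distribution function. For independent $X_i\sim F(\lambda_ix)$, put $M_k(\bs\lambda)=EX_{k:n}$. For each $\bs\lambda\in(0,\infty)^n$, there are positive vectors $\underline{\bs\mu}=(b,a,\ldots,a)$ with $b\ge a$ and $\overline{\bs\mu}=(a',\ldots,a',b')$ with $a'\ge b'$, having the same $M_1$ and $M_n$ as $\bs\lambda$. Any such vectors satisfy
$$M_k(\overline{\bs\mu})\le M_k(\bs\lambda)\le M_k(\underline{\bs\mu}),\qquad k=1,\ldots,n.$$
\end{theorem}

\begin{proof}
After rescaling, $F(x)=\Lambda(\alpha\log x)$ with $\alpha>0$. For $T>0$, let $W=-\alpha\log U$, where $U$ is uniform on $(0,T)$. For the resulting admissible copula and $t_i=\alpha\log\lambda_i$,
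\begin{equation}\label{trunc}
H_k=\frac1T\int_0^TF_{X_{k:n}}(x)\,dx=1-\frac1TE\min(X_{k:n},T).
\end{equation}
Let $\bs\lambda,\bs\mu$ be arranged decreasingly, with $\bs\lambda-\bs\mu$ not containing $(+,-,+)$. We claim that $M_k(\bs\lambda)\le M_k(\bs\mu)$ holds for all $k$ if it holds for $k=1,n$. This is clear if $\bs\lambda\ge\bs\mu$. Otherwise, replacing $\bs\lambda$ by $(1-\eta)\bs\lambda+\eta\max(\bs\lambda,\bs\mu)$ makes the two hypotheses strict. They then hold for the truncated means when $T$ is large. Apply \eqref{trunc} and Theorem \ref{T1}(i), and let $T\to\infty$ and then $\eta\to0$. This proves the claim, and hence the stated inequalities.

For existence, choose $c$ with $M_1(c\bs1)=M_1(\bs\lambda)$. Applying \eqref{hom} and \eqref{trunc} to the scale vectors $\bs\lambda$ and $(c+\eta)\bs1$, and passing to the same limits, gives $M_n(\bs\lambda)\ge M_n(c\bs1)$. The ratio $M_n/M_1$ is continuous and scale invariant, and it is at least the ratio of the largest scale parameter to the smallest. Along $(b,1,\ldots,1)$, it therefore takes the value $M_n(\bs\lambda)/M_1(\bs\lambda)$ for some $b\ge1$ and for some $b\le1$. Rescale these two vectors to match $M_1$.
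\end{proof}

\begin{example}
For exponential components with $\bs\lambda=(3,2,1)$, we have $M_1=1/6$, $M_3=73/60$ and $M_2=0.45$. Here $\overline{\bs\mu}\approx(2.513,2.513,0.974)$ and $\underline{\bs\mu}\approx(3.466,1.267,1.267)$. The sharp bounds for $M_2$ are approximately $0.439$ and $0.484$.
\end{example}

\subsection{Orderings determined by other order statistics}
For multiple-outlier models with the same group sizes, any two ranks determine the ordering at the ranks between them.

\begin{theorem}\label{T4}
Let Assumption \ref{ass} hold, with marginals as in Corollary \ref{C1}(iii). Then, for $p<k<q$,
$$X_{p:n}\le_{st}Y_{p:n}\ \text{ and }\ X_{q:n}\le_{st}Y_{q:n}\quad\Rightarrow\quad X_{k:n}\le_{st}Y_{k:n}.$$
\end{theorem}

\begin{proof}
Consider $\bs z\in(0,1)^n$ with $z_1=\cdots=z_{n_1}>z_{n_1+1}=\cdots=z_n$. We first show that $K(k,1)/K(k,n)$ is strictly decreasing in $k$ at $\bs z$. By Newton's inequalities, the ratio $e_j/e_{j-1}$ of positive variables is strictly decreasing in $j$ and increasing in each variable.

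Let $\zeta=o_n/o_1\in(0,1)$. For $2\le k\le n$, let $\beta_k(\zeta)$ be $e_{k-1}/e_{k-2}$ evaluated at $n_1-1$ ones and $n-n_1-1$ copies of $\zeta$. Then $\beta_k$ is increasing in $\zeta$, and $\beta_k/\zeta$ is decreasing by homogeneity. Hence
$$f_k(\zeta):=\frac{e_{k-1}(\bo^{(1)})}{e_{k-1}(\bo^{(n)})}=\frac{\beta_k+\zeta}{\beta_k+1}\quad(k\ge2),\qquad f_1=1,$$
is strictly decreasing in $k$ and increasing in $\zeta$, while $f_k/\zeta$ is decreasing in $\zeta$. Put
$$R_k(w)=\frac{r_1}{r_n}f_k(\zeta)=\frac{\tilde r_1}{\tilde r_n}\,\frac{f_k(\zeta)}{\zeta}.$$
For $w<w'$, Lemma \ref{noise}(i) gives $R_k(w)\le R_k(w')$. Indeed, use the first expression if $\zeta(w)\le\zeta(w')$, and the second otherwise.

By \eqref{K}, $K(k,1)/K(k,n)=E_kR_k$, where $E_k$ is expectation under the law of $W$ reweighted by $Qr_ne_{k-1}(\bo^{(n)})$. The ratio $e_k(\bo^{(n)})/e_{k-1}(\bo^{(n)})$ of successive weights is decreasing in $w$. Thus $E_{k+1}R_{k+1}\le E_kR_{k+1}<E_kR_k$, as required.

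Now fix $x>0$. The assertion is immediate unless $\bu(x)-\bv(x)$ has two blocks. As in Theorem \ref{T1}, we may assume that $D_p,D_q>0$. Lemma \ref{global} then gives $D_k\ge0$, using the ranks $p,k$ if the signs are $-,+$, and the ranks $k,q$ if they are $+,-$.
\end{proof}

With three types of components, this conclusion fails in some dimension for every completely monotone generator other than that of independence. The extreme ranks in Theorem \ref{T1} therefore cannot be replaced by an arbitrary pair.

\begin{counterexample}\label{three}
Let $\psi(s)=Ee^{-sV}$ with $V$ nondegenerate. Take $n=N+2$ and $\bs\tau=(\phi(v_i))_i=(\delta,2\delta,s,\ldots,s)$, where $0<2\delta<s$. Let $\rho_k=(\partial H_k/\partial\tau_1)/(\partial H_k/\partial\tau_2)$. We claim that $\rho_p<\rho_{p+1}$ for some $N,s,\delta,p$.

Let $\pi_j=\binom Nje^{-jsV}(1-e^{-sV})^{N-j}$, $P_1=e^{-\delta V}$ and $P_2=e^{-2\delta V}$. For $1\le j\le N$, as $\delta\to0$,
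$$\frac{\rho_{j+1}-1}{\delta}=\frac{E[V(P_1-P_2)\pi_j]/\delta}{E[VP_2\{(1-P_1)\pi_j+P_1\pi_{j-1}\}]}\longrightarrow\gamma_j:=\frac{E[V^2\pi_j]}{E[V\pi_{j-1}]},$$
where $\gamma_1=0$ if $E[V\pi_0]=\infty$. If the claim were false, then $\gamma_j\le\gamma_1$ for all $j$. Clearing denominators and summing over $j\ge2$ would give
\begin{equation}\label{contra}
E[V^2(1-\pi_0-\pi_1)]\le\gamma_1E[V(1-\pi_0)].
\end{equation}
Choose $c$ with $P(V=c)=0$ and $0<P(V<c)<1$. Put $N=\lceil e^{sc}\rceil$ and let $s\to\infty$. Then $\pi_0\to1_{\{V>c\}}$ and $\pi_1\to0$ almost surely, and $\pi_1\le1-\pi_0\le\min(1,2e^{c-V})$ for $s\ge1$. By dominated convergence and Fatou's lemma, $\gamma_1\to0$, and the right side of \eqref{contra} tends to zero. The left side tends to $E[V^2;V<c]>0$. This proves the claim.

By Lemma \ref{minors}, $\rho_n<\rho_p$. Choose $\rho\in(\rho_p,\rho_{p+1})$, and let $\bu$ correspond to $\bs\tau+\eta(1,-\rho,0,\ldots,0)$. For small $\eta>0$, we get $D_p>0$, $D_{p+1}<0$ and $D_n>0$, although $\bu-\bv$ changes sign only once. The construction in Theorem \ref{T1}(ii) turns this into a counterexample for the usual stochastic order.
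\end{counterexample}

For independent components, Theorem \ref{T2} extends to any number of given order statistics. The idea that extremal Bernoulli sums have few distinct parameters appears in Hoeffding (1956). Here the same two vectors are extremal for all ranks, like the principal representations of a moment problem (Karlin and Studden, 1966).

\begin{theorem}\label{T5}
Let the components be independent, and let $1=k_1<\cdots<k_m=n$ with $m<n$. For $\bu\in(0,1)^n$, let $\mathcal Z$ be the set of $\bs z\in\mathcal D$ with $H_{k_a}(\bs z)=H_{k_a}(\bu)$ for all $a$. There are $\bv^-,\bv^+\in\mathcal Z$, each with at most $m$ distinct coordinates, such that
$$(-1)^aH_k(\bv^-)\le(-1)^aH_k(\bs z)\le(-1)^aH_k(\bv^+)$$
whenever $\bs z\in\mathcal Z$ and $k_a<k<k_{a+1}$.
\end{theorem}

\begin{proof}
In Steps 1--3, the number $m$ and the ranks $k_1<\cdots<k_m$ are arbitrary, and $\bu,\bv$ are arbitrary points of $\mathcal D\cap(0,1)^n$. We take $W=0$ and use
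\begin{equation}\label{gf}
1+(z-1)\sum_{k=1}^nH_k(\bu)z^{k-1}=\prod_{i=1}^n(1+u_i(z-1)).
\end{equation}

Step 1. Given $i_1<\cdots<i_m$, let $\sum_j\rho_jz^j$ be the product of the other $n-m$ factors in \eqref{gf}, and put $A=[\rho_{k_a-b}]_{a,b=1}^m$. All minors of $A$ are nonnegative, since it is a submatrix of a product of nonnegative bidiagonal matrices. By the dual Jacobi--Trudi identity (Macdonald, 1995, Section I.3), $\det A$ is a positive multiple of a Schur polynomial in $n-m$ positive variables, indexed by a partition with $k_m-m\le n-m$ parts. So $\det A>0$. Up to positive column factors, $[K(k_a,i_b)]$ is $A$ times the matrix whose $b$th column lists the coefficients of $\prod_{c\ne b}(1+o_{i_c}z)$. The latter matrix has determinant $\prod_{b<c}(o_{i_b}-o_{i_c})$. Hence Lemma \ref{global} applies to any ranks.

Step 2. Let $\delta_1,\ldots,\delta_m$ be alternating signs. Call $i_1<\cdots<i_m$ \emph{free} for $\bu$ with these signs if $u_{i_b}>u_{i_{b+1}}$ whenever $b<m$ and $\delta_b=-1$. Suppose this holds, and let $\bs d\ne\bs0$ satisfy $\delta_ad_a\ge0$ for all $a$. We claim that, for small $s>0$, each $u_{i_b}$ can be moved slightly in direction $\delta_b$ so that each $H_{k_a}$ changes by exactly $sd_a$.

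Let $\bs\gamma=A^{-1}\bs d$. As $A^{-1}$ has checkerboard signs, $\delta_b\gamma_b\ge0$ for all $b$. Thus the polynomial $g(y)=y^{m-1}\sum_b\gamma_b(1-1/y)^{b-1}$ has strict sign $\delta_1$ on $(0,1)$. Put $q(y)=\prod_b(y-u_{i_b})$, and replace the $u_{i_b}$ by the roots of $q-sg$. A simple root $u_{i_b}$ moves in the direction of $g/q'$, which is $\delta_b$. A multiple root has the form $u_{i_b}=u_{i_{b+1}}$ with $\delta_b=1$, and is exactly double. There $q''$ has sign $(-1)^{b-1}=\delta_1$, so it splits into two real roots, one on each side. The product $\prod_b(1+u_{i_b}(z-1))=(1-z)^mq(1/(1-z))$ changes by $s(z-1)\sum_b\gamma_bz^{b-1}$. By \eqref{gf}, $H_{k_a}$ changes by $s(A\bs\gamma)_a=sd_a$.

Step 3. If $\bu-\bv$ has $m$ blocks, then $\sigma_aD_{k_a}>0$ for some $a$. Suppose not. Take the last index of each positive block and the first index of each negative block. These are free for $\bu$ with signs $\delta_a=-\sigma_a$. Step 2 with $d_a=-\sigma_a$ keeps $\bu$ in $\mathcal D$, preserves the blocks and makes every $\sigma_aD_{k_a}$ negative. This contradicts Lemma \ref{global}.

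Step 4. Return to the ranks in the statement. The set $\mathcal Z$ is a compact subset of $(0,1)^n$, because $\prod_iz_i$ and $\prod_i(1-z_i)$ are fixed and positive on it. Fix $\delta=\pm1$ and one rank $k$ with $k_a<k<k_{a+1}$, and let $\bv^\delta$ maximize $\delta(-1)^aH_k$ on $\mathcal Z$. No $m+1$ indices are free for $\bv^\delta$ with signs starting at $\delta$. Otherwise, Step 2 for the ranks $k_1,\ldots,k_m$ together with $k$ would increase the objective within $\mathcal Z$, after rearrangement. In particular, $\bv^\delta$ has at most $m$ distinct coordinates.

Let $\bs z\in\mathcal Z$ differ from $\bv^\delta$. Then $\bs z-\bv^\delta$ cannot contain $m+1$ alternating signs starting at $\delta$, since their indices would be free for $\bv^\delta$. By Step 3, it cannot have $m$ or fewer blocks. Hence it has exactly $m+1$ blocks, starting with the sign $-\delta$. For any $a$ and any $k$ with $k_a<k<k_{a+1}$, Step 3 for the ranks $k_1,\ldots,k_m$ together with $k$ now gives $\delta(-1)^a[H_k(\bs z)-H_k(\bv^\delta)]<0$.
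\end{proof}

\section{Concluding remarks}
For a common admissible copula, we have found exactly which sign configurations of the ranked marginals guarantee that the ordering of the series and parallel systems carries over to all $k$-out-of-$n$ systems. We have also shown that single-outlier models are the best and worst cases among all heterogeneous samples with given series and parallel reliabilities at a fixed time. The extremes and the outlier models thus carry precise information about the general problem. Our comparisons concern the usual stochastic order and means. Hazard rate, reversed hazard rate and star orders, and samples with two different generators, are not covered.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.
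\item Balakrishnan, N. and Torrado, N. (2016). Comparisons between largest order statistics from multiple-outlier models. \emph{Statistics} 50, 176--189.
\item Bon, J.-L. and P\u{a}lt\u{a}nea, E. (2006). Comparison of order statistics in a random sequence to the same statistics with i.i.d.\ variables. \emph{ESAIM Probab. Stat.} 10, 1--10.
\item Das, S. and Kayal, S. (2020). Ordering results of extreme order statistics from multiple-outlier scale models with dependence. arXiv:2012.08257.
\item Gale, D. and Nikaid\^o, H. (1965). The Jacobian matrix and global univalence of mappings. \emph{Math. Ann.} 159, 81--93.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.
\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
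\item Kimberling, C. H. (1974). A probabilistic interpretation of complete monotonicity. \emph{Aequationes Math.} 10, 152--164.
\item Klenke, A. and Mattner, L. (2010). Stochastic ordering of classical discrete distributions. \emph{Adv. Appl. Probab.} 42, 392--410.
\item Kochar, S. and Xu, M. (2011). On the skewness of order statistics in multiple-outlier models. \emph{J. Appl. Probab.} 48, 271--284.
\item Li, X. and Fang, R. (2015). Ordering properties of order statistics from random variables of Archimedean copulas with applications. \emph{J. Multivariate Anal.} 133, 304--320.
\item Ma, C. (1997). A note on stochastic ordering of order statistics. \emph{J. Appl. Probab.} 34, 785--789.
\item Macdonald, I. G. (1995). \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford University Press.
\item Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. \emph{J. Amer. Statist. Assoc.} 83, 834--841.
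\item Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}, 89--113. Academic Press.
\item Proschan, F. and Sethuraman, J. (1976). Stochastic comparisons of order statistics from heterogeneous populations, with applications in reliability. \emph{J. Multivariate Anal.} 6, 608--616.
\item Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.
\item Torrado, N. (2026). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.
\item Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564.
\end{list}
\end{document}
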